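# The Cost of Enforcing Constrained Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constrained correlated equilibrium, deviations that leave a feasible set of distributions are forbidden. This paper determines, up to absolute constants, how large a fine must be to replace the prohibition. We consider finite games with $n\ge2$ players, utilities in $[0,1]$, action sets of sizes $m_1\ge\dots\ge m_n\ge2$, and a non-empty compact convex feasible set. First, we show that a fine of $O(m_2+\dots+m_n)$ per unit of total variation distance to this set makes some feasible distribution an equilibrium. No constraint qualification is needed, and the fine can be replaced by one toll on action profiles, common to all players. Second, this order is optimal in the worst case for all $m_1,\dots,m_n$. If gains up to $\varepsilon\le1/8$ are tolerated, the optimal order is $\sum_{i\ge2}\min\{m_i,1/\varepsilon\}$. Third, every finite game $\delta$-close to a potential game has an exact correlated equilibrium whose expected potential is within $O(\delta(m_2+\dots+m_n))$ of the maximum. This order is also optimal, and a regret-based procedure with a public signal approaches the set of such equilibria. The proofs rest on a new inequality: every Markov generator $Q$ on $m$ states satisfies $\int_0^\infty\|Qe^{tQ}\|_{\infty\to\infty}\,dt=O(m)$.

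## I. Introduction

Boufous, El-Azouzi, Touati, Altman and Bouhtou [1] combined correlated equilibria [2] with coupled constraints. A set $\mathcal C$ of distributions over action profiles is declared feasible, and a distribution in $\mathcal C$ is an equilibrium if every profitable deviation leaves $\mathcal C$. The concept is meant to secure collective targets, such as a minimum level of welfare. It does so only if something keeps the players inside $\mathcal C$. The authors of [1] mention external enforcement and leave the matter aside. They also ask whether the concept has a foundation in Bayesian rationality and how it relates to learning.

The natural means of enforcement is a fine that vanishes on $\mathcal C$ and grows with the violation. It is not clear that any finite rate suffices. A profitable deviation may leave $\mathcal C$ almost tangentially, and no single player may be able to restore feasibility. In fact, no fine suffices in general when the players randomize independently, or when they have a continuum of actions. We show that with correlation and finitely many actions there is a universal rate, independent of the geometry of $\mathcal C$. It is linear in the number of actions, although the number of action profiles is exponential in the number of players.

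To state the contributions, let the utilities lie in $[0,1]$, let the $n\ge2$ players have $m_1\ge\dots\ge m_n\ge2$ actions, and put
$$M_\varepsilon=\sum_{i=2}^n\min\{m_i,1/\varepsilon\},\qquad M_0=m_2+\dots+m_n .$$
Our main result, Theorem 4, concerns the smallest rate that enforces every non-empty compact convex set in every such game, up to an incentive error $\varepsilon\in[0,1/8]$. This rate is $\Theta(M_\varepsilon)$.

The upper bound is attained by a single toll, paid by all players, whose expectation is non-positive under every feasible distribution (Theorem 3). Thus a regulator never has to identify who deviated. The lower bound holds for one strictly feasible linear constraint, even with personalized tolls and only pure deviations. The same method gives the optimal stability bound for correlated equilibria of near-potential games, together with a learning procedure (Theorem 5). The main technical step is a bound on the length of a finite Markov semigroup (Theorem 1). Only the orders of growth are sharp, and the constant in our upper bounds is very large.

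Section II reviews earlier work and Section III defines fines and tolls. Section IV proves the inequality on Markov chains. Section V determines the optimal fine. Section VI treats near-potential games and learning, and Section VII concludes.

## II. Related Work

Existence of constrained correlated equilibria for compact convex $\mathcal C$ and pure deviations is stated in [1, Theorem 2]. The proof there applies Brouwer's theorem to a map defined by a sum over the currently feasible deviations. This index set can jump, so the map need not be continuous. We do not use that result, and Theorem 3 supplies a proof of it.

Bernasconi et al. [3] study player-specific linear constraints. They obtain existence, and multipliers of size at most $1/\rho$, assuming that each player can achieve slack $\rho$ alone from every distribution. Ni, Maddux and Kamgarpour [4] obtain existence for shared constraints in Markov games under a weaker Slater-type condition. Computing approximate equilibria with player-specific constraints is PPAD-complete [5]. Common multipliers go back to Rosen [6], and exact penalties for generalized Nash equilibria are studied in [7]. We know of no earlier bound for correlated equilibria that is uniform over feasible sets.

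Payments that support a prescribed outcome are studied in [8], [9]. Closest to our Theorem 2, Awaya and Krishna [10] show that a distribution with positive marginals and distinct conditional beliefs is a strict correlated equilibrium of a common-interest game. A large multiple of that game overrides any given utilities, but the resulting payment has no uniform bound. Dynamics in near-potential games [11] are known to approach sets of approximate equilibria. Theorem 5 concerns exact correlated equilibria with a guaranteed potential.

Reading a mixture of deviations as a family of Markov chains is due to Hart and Schmeidler [12] and Nau and McCardle [13]. These arguments use stationary distributions, whereas ours uses the whole trajectory. Our learning procedure modifies that of Hart and Mas-Colell [14] and is analyzed by Blackwell's method [15].

Finally, Dmitriev and Dynkin [16] showed that the eigenvalues of an $m$-state generator satisfy $|\lambda|\le|\mathrm{Re}\,\lambda|/\sin(\pi/m)$; see also [17]. Up to a constant, this is Theorem 1 restricted to one eigenvector. Our proof uses the trace of the resolvent as an effective number of states, as in the theory of random spanning forests [18]. It also uses the standard semigroup formula for the variance [19].

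## III. Constrained equilibria, fines and tolls

Let $G=(\mathcal N,(\mathcal A_i),(u_i))$ be a game with $\mathcal N=\{1,\dots,n\}$, $n\ge2$, and $m_i=|\mathcal A_i|$, where $m_1\ge\dots\ge m_n\ge2$. Write $\mathcal A=\prod_i\mathcal A_i$. Unless stated otherwise, $u_i:\mathcal A\to[0,1]$. We use the convention $1/0=\infty$.

Signed measures are row vectors, functions are column vectors, and $f(\nu)=\sum_a\nu(a)f(a)$. The *range* of $f$ is $\max f-\min f$. If $\nu$ has total mass zero, then
$$f(\nu)\le\tfrac12(\max f-\min f)\,\|\nu\|_1. \tag{1}$$

### A. Constrained correlated equilibrium

A *deviation* of player $i$ is a stochastic matrix $\phi_i$ on $\mathcal A_i$. It is *pure* if its entries are $0$ or $1$. It turns $p\in\Delta(\mathcal A)$ into
$$z_{\phi_i,p}(a)=\sum_{b\in\mathcal A_i}p(b,a_{-i})\,\phi_i(b,a_i).$$
The distribution $p$ is an *$\varepsilon$-correlated equilibrium* if $u_i(z_{\phi_i,p})\le u_i(p)+\varepsilon$ for all $i$ and $\phi_i$. By linearity, it suffices to check pure deviations. For $\varepsilon=0$, the condition is equivalent to
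$$\sum_{a_{-i}}p(b,a_{-i})\,[u_i(b',a_{-i})-u_i(b,a_{-i})]\le0\qquad\text{for all } i \text{ and } b,b'\in\mathcal A_i. \tag{2}$$

**Definition 1** (see [1, Theorem 1]). Given $\mathcal C\subseteq\Delta(\mathcal A)$, a *constrained correlated equilibrium distribution* is a $p\in\mathcal C$ such that $u_i(z_{\phi_i,p})\le u_i(p)$ for every $i$ and every pure $\phi_i$ with $z_{\phi_i,p}\in\mathcal C$.

### B. Fines and tolls

From now on, $\mathcal C$ is non-empty, compact and convex. Let $\operatorname{dist}(z,\mathcal C)=\min_{q\in\mathcal C}\frac12\|z-q\|_1$.

**Definition 2.** A distribution $p\in\mathcal C$ is *$(K,\varepsilon)$-enforced* if, for every $i$ and every deviation $\phi_i$,
$$u_i(z_{\phi_i,p})-K\operatorname{dist}(z_{\phi_i,p},\mathcal C)\le u_i(p)+\varepsilon .$$
The *optimal fine* $K^*_\varepsilon(m_1,\dots,m_n)$ is the infimum of the $K\ge0$ for which such a $p$ exists for every game with these numbers of actions and every $\mathcal C$.

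A $(K,0)$-enforced distribution satisfies Definition 1, and it also resists feasible randomized deviations. The fine $K\operatorname{dist}(\cdot,\mathcal C)$ is the largest one that vanishes on $\mathcal C$ and is $K$-Lipschitz in total variation. A lower bound on $K^*_\varepsilon$ therefore applies to all such fines.

A fine depends on the distribution of play. The next instrument depends only on the realized profile.

**Definition 3.** For $p\in\mathcal C$, a *toll for $(\mathcal C,p)$* is a function $\tau:\mathcal A\to\mathbb R$ with $\tau(p)=0$ and $\tau(q)\le0$ for all $q\in\mathcal C$.

**Proposition 1.** *Let $\tau_1,\dots,\tau_n$ be tolls for $(\mathcal C,p)$ of range at most $K$. If $p$ is an $\varepsilon$-correlated equilibrium for the utilities $u_i-\tau_i$, then $p$ is $(K,\varepsilon)$-enforced.*

**Proof of Proposition 1.** Let $z=z_{\phi_i,p}$ and let $q\in\mathcal C$ be nearest to $z$. By (1),
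$$u_i(z)-u_i(p)-\varepsilon\le\tau_i(z)\le\tau_i(z-q)\le K\operatorname{dist}(z,\mathcal C).\qquad\blacksquare$$

**Example.** In the game of Chicken of [1], the profiles $PP,PA,AP,AA$ have unnormalized payoffs $(8,8)$, $(3,10)$, $(10,3)$, $(0,0)$. Let $W=u_1+u_2$ and $\mathcal C=\{q:W(q)\ge15\}$. Take $p=(\frac23,\frac16,\frac16,0)$ and the common toll $\tau=(15-W)/5$. A player who is told $P$ and plays $A$ gains $1$ in conditional expectation and pays $1$ more in tolls. A player who is told $A$ and plays $P$ loses $2$ and saves $3/5$. Hence $p$ is a correlated equilibrium of the tolled game.

**Example.** Correlation is needed for enforcement. Let $\mathcal A_1=\mathcal A_2=\mathbb Z_3$, $u_1=\mathbf 1\{a_1=a_2+1\}$ and $u_2=\mathbf 1\{a_2=a_1+1\}$. Let $\mathcal C$ consist of the distributions under which $a_1\ne a_2$ almost surely. In a feasible product distribution the two supports are disjoint, so one player, say player 1, uses a single action $a$. Player 2 has a feasible profitable deviation unless she plays $a+1$. In that case player 1 gains by moving to $a+2$, which is feasible. No product distribution is $(K,0)$-enforced, whatever $K$ is.

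## IV. The length of a Markov semigroup

Let $Q$ be a Markov generator on $m$ states, that is, a matrix with non-negative off-diagonal entries and zero row sums. Let $(X_t)$ be the associated chain and $P_t=e^{tQ}$. We write $\|\cdot\|$ for the supremum norm of a function and for the induced matrix norm, which is the largest absolute row sum. Inequalities between functions are pointwise.

The function $t\mapsto\|QP_t\|$ is non-increasing. It decays exponentially, because the non-zero eigenvalues of $Q$ have negative real part and the eigenvalue $0$ is semisimple. Our aim is to bound its integral independently of the transition rates.

For $s>0$, define the stochastic matrix
$$R_s=(I-Q/s)^{-1}=\int_0^\infty se^{-st}P_t\,dt .$$
It satisfies
$$R_sQ=s(R_s-I),\qquad\text{hence}\qquad\|R_sg-g\|\le\|Qg\|/s . \tag{3}$$
Set
$$D_s=R_{2s}-R_s=-\frac1{2s}R_sR_{2s}Q=\frac12(R_{2s}-R_sR_{2s}), \tag{4}$$
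and let $d_s(y)=D_s(y,y)$ and $V(s)=\sum_yd_s(y)$. All these matrices commute.

Informally, $V(s)$ counts the states that are forgotten at rate about $s$. The first lemma shows that these counts add up to at most $m-1$. We then charge the motion of $P_t$ to them.

**Lemma 1.** *For all states $x,y$, we have $d_s(y)\ge0$ and $D_s(x,y)\le d_s(y)$. Moreover, $\|D_s\|\le2V(s)$ and $\sum_{j\in\mathbb Z}V(2^j)\le m-1$.*

**Proof of Lemma 1.** Let $T_y$ be the hitting time of $y$ and let $H_s(x,y)=\mathbb E_xe^{-sT_y}\in[0,1]$. This quantity is non-increasing in $s$. The strong Markov property gives $R_s(x,y)=H_s(x,y)R_s(y,y)$.

In particular, $R_{2s}(x,y)\le R_{2s}(y,y)$ for all $x$, so $(R_sR_{2s})(y,y)\le R_{2s}(y,y)$. By (4), $d_s(y)\ge0$. Next,
$$D_s(x,y)=H_{2s}(x,y)R_{2s}(y,y)-H_s(x,y)R_s(y,y)\le H_s(x,y)\,d_s(y)\le d_s(y).$$
Each row of $D_s$ sums to zero, and its positive entries sum to at most $V(s)$. This gives the norm bound. Finally, the sum of the $V(2^j)$ telescopes, and $1=\sum_yR_s(x,y)\le\operatorname{tr}R_s\le m$ for every $s$. $\blacksquare$

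For a function $v$, let
$$\Gamma(v)(x)=\sum_yQ(x,y)(v(y)-v(x))^2 .$$
Then $\Gamma(v)=Q(v^2)-2vQv\ge0$. The next lemma is the key estimate. It says that $v(X_t)$ can drift only if it also fluctuates, or if many states are spread along the levels of $v$.

**Lemma 2.** *Let $\omega>0$, $\eta\in(0,1)$ and $h\in(0,1]$. Put $s=\omega/(\eta h)$, $r=\omega/\eta$ and $B=R_r(4R_s+2R_{2s}+\frac12I)$. If $\|Qv\|\le\omega$ and $\|Q^2v\|\le\omega^2$, then*
$$Qv\le15\eta\omega+6\eta^{-3}\omega h\,V(s)+h^{-1}B\,\Gamma(v).$$

**Proof of Lemma 2.** Write $\Gamma=\Gamma(v)$ and let $\psi(\xi)=e^{1-|\xi+1|}$. By Lemma 6 in the Appendix, $|\psi(\xi)-1+\xi|\le\xi^2$, $|\psi'|=\psi$ almost everywhere, and $\int\psi\le6$. Define
$$w(\xi)=\sum_yd_s(y)\,\psi\Big(\frac{v(y)-\xi}h\Big),\qquad\xi\in\mathbb R .$$
Then $w\ge0$, $|w'|\le w/h$ almost everywhere, and $\int w\le6hV(s)$.

*Step 1: a bound on the drift in terms of $w$.* Fix a state $x$. By Lemma 1 and the positivity of $\psi$,
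$$w(v(x))\ge\sum_yD_s(x,y)\,\psi\Big(\frac{v(y)-v(x)}h\Big).$$
The rows of $D_s$ sum to zero, and $|D_s|\le R_s+R_{2s}$ entrywise. Expanding $\psi$ therefore gives
$$w(v(x))\ge-\frac{D_sv(x)}h-\frac1{h^2}\sum_y(R_s+R_{2s})(x,y)\,(v(y)-v(x))^2. \tag{5}$$
For the first term, (3) and (4) give
$$-2s\,D_sv=R_sR_{2s}Qv\ge Qv-\frac{3\omega^2}{2s}. \tag{6}$$
For the second term, start the chain at $x$ and write $v(X_t)-v(x)=N_t+\int_0^tQv(X_\sigma)\,d\sigma$. Here $N$ is a martingale with $\mathbb E_xN_t^2=\int_0^tP_\sigma\Gamma(x)\,d\sigma$. Evaluating at an independent exponential time $\zeta$ of rate $\mu$, we obtain
$$\sum_yR_\mu(x,y)(v(y)-v(x))^2\le2\,\mathbb E_xN_\zeta^2+2\omega^2\,\mathbb E\zeta^2=\frac2\mu R_\mu\Gamma(x)+\frac{4\omega^2}{\mu^2}. \tag{7}$$
Multiply (5) by $2sh$, and use (6) and (7) with $\mu=s$ and $\mu=2s$. The result is
$$Qv\le2sh\,w(v)+\frac{3\omega^2}{2s}+\frac{10\,\omega^2}{sh}+\frac1h(4R_s+2R_{2s})\Gamma .$$
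Since $sh=\omega/\eta$ and $h\le1$, it follows that
$$Qv\le\frac{2\omega}\eta\,w(v)+12\eta\omega+\frac1h(4R_s+2R_{2s})\Gamma. \tag{8}$$

*Step 2: the levels where $w$ is small.* Let $\chi=\min\{1,w/\eta^2\}$, so that $(1-\chi)w\le\eta^2$. Every term on the right of (8) is non-negative. Multiplying by $1-\chi(v)\in[0,1]$ yields
$$(1-\chi(v))\,Qv\le14\eta\omega+\frac1h(4R_s+2R_{2s})\Gamma. \tag{9}$$

*Step 3: the remaining levels.* Let $\Phi(\xi)=\int_{-\infty}^\xi\chi$. Then $0\le\Phi\le6hV(s)/\eta^2$. The bound $|w'|\le w/h$ shows that $\chi$ is $(1/h)$-Lipschitz. Hence
$$\Phi(v(y))-\Phi(v(x))\ge\chi(v(x))\,(v(y)-v(x))-\frac{(v(y)-v(x))^2}{2h}.$$
Multiplying by $Q(x,y)$ and summing over $y\ne x$ gives
$$\chi(v)\,Qv\le Q[\Phi(v)]+\frac{\Gamma}{2h}. \tag{10}$$
Add (9) and (10), and apply $R_r$:
$$R_rQv\le14\eta\omega+R_rQ[\Phi(v)]+h^{-1}B\Gamma .$$
By (3), $R_rQv\ge Qv-\omega^2/r=Qv-\eta\omega$. Also by (3),
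$$R_rQ[\Phi(v)]=r(R_r-I)\Phi(v)\le6rhV(s)/\eta^2=6\eta^{-3}\omega hV(s).$$
The lemma follows. $\blacksquare$

We now average this estimate along the semigroup, which controls the term in $\Gamma$.

**Lemma 3.** *Let $t>0$ and $k\ge t\|QP_{t/4}\|$. Then*
$$t\|QP_t\|\le4(1+k)^2\,V(1/t). \tag{11}$$
*If also $\eta\in(0,1)$ and $k\ge1/\eta$, then*
$$t\|QP_t\|\le28\eta k+6\eta^{-4}\,V(k^2/t). \tag{12}$$

**Proof of Lemma 3.** By (4),
$$tQP_t=-2D_{1/t}\,[(I-tQ)P_{t/2}]\,[(I-tQ/2)P_{t/2}].$$
Each bracket has norm at most $1+k$, so Lemma 1 gives (11).

For (12), set $\omega=k/t$ and $h=1/(\eta k)\le1$. The parameter $s$ of Lemma 2 then equals $k^2/t$. Let $\|f\|\le1$ and $\sigma\in[t/2,t]$. The function $v=P_\sigma f$ satisfies $\|Qv\|\le\omega$ and $\|Q^2v\|\le\|QP_{\sigma/2}\|^2\le\omega^2$. Apply Lemma 2 to $v$, apply $P_{t-\sigma}$ to the result, and average over $\sigma$. As $B$ does not depend on $\sigma$,
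$$QP_tf\le15\eta\omega+\frac{6V(s)}{\eta^4t}+\frac2{th}\,B\int_{t/2}^tP_{t-\sigma}\Gamma(P_\sigma f)\,d\sigma .$$
The integrand equals $-\frac d{d\sigma}P_{t-\sigma}[(P_\sigma f)^2]$. The integral is therefore $P_{t/2}[(P_{t/2}f)^2]-(P_tf)^2\le1$. The matrix $B$ is non-negative with row sums $13/2$, so the last term is at most $13/(th)=13\eta\omega$. Taking the supremum over $f$ proves (12). $\blacksquare$

**Theorem 1.** *Let $\kappa=2^{47}$. Every Markov generator $Q$ on $m$ states satisfies*
$$\int_0^\infty\|Qe^{tQ}\|\,dt\le\kappa\,(m-1).$$

**Proof of Theorem 1.** For $j\in\mathbb Z$, let $b_j=2^j\|QP_{2^j}\|$. By monotonicity, the integral is at most $S=\sum_jb_j$. This sum is finite, because $b_j\le2^j\|Q\|$ and $\|QP_t\|$ decays exponentially.

Call $j$ *regular* if $b_j>b_{j-2}/2$. The other indices contribute at most $S/2$, so $S\le2\sum_{j\text{ regular}}b_j$. For regular $j$, let $k_j\in\{2^l:l\in\mathbb Z\}$ satisfy $8b_j\le k_j<16b_j$. Then $k_j\ge4b_{j-2}=2^j\|QP_{2^j/4}\|$. Thus Lemma 3 applies with $t=2^j$ and $k=k_j$. Take $\eta=2^{-10}$.

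If $k_j\le2^9$, then (11) gives $b_j\le2^{21}V(2^{-j})$. By Lemma 1, these indices contribute at most $2^{21}(m-1)$.

If $k_j\ge2^{10}$, then (12) applies, and $28\eta k_j\le b_j/2$. Hence
$$b_j\le12\cdot2^{40}\,V(s_j),\qquad s_j=k_j^2/2^j .$$
Each $s_j$ is an integer power of two. Group these indices according to the value $s$ of $s_j$. Within a group, $k_j$ determines $j$, so the $k_j$ are distinct powers of two. They are bounded, since $S<\infty$. If $k_{j^*}$ is the largest, the group contributes at most
$$\frac18\sum_jk_j\le\frac{k_{j^*}}4\le4b_{j^*}\le48\cdot2^{40}\,V(s).$$
Summing over $s$ by Lemma 1, we get $S\le2(2^{21}+48\cdot2^{40})(m-1)\le2^{47}(m-1)$. $\blacksquare$

The order $m$ cannot be improved. The directed cycle on $m\ge2$ states with unit rates has the eigenvalue $\lambda=e^{2\pi\mathrm i/m}-1$. Its integral is thus at least $|\lambda|/|\mathrm{Re}\,\lambda|=1/\sin(\pi/m)\ge m/\pi$.

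## V. The optimal fine

For $\varepsilon\ge0$, define
$$K_\varepsilon=1+2\sum_{i=2}^n\min\{\kappa(m_i-1),\,2/\varepsilon\}.$$
If $\varepsilon\le1/8$, then $K_\varepsilon\le3\kappa M_\varepsilon$.

### A. Sufficiency of a common toll

Given deviations $\phi_i$ and weights $\alpha_i\ge0$, consider the generators $Q_i=\alpha_i(\phi_i-I)$. Every generator on $\mathcal A_i$ has this form. Let $L_i$ be the generator on $\mathcal A$ that moves coordinate $i$ according to $Q_i$, and let $L=\sum_iL_i$. Then
$$pL_i=\alpha_i(z_{\phi_i,p}-p).$$

A common toll would be ineffective if profitable deviations of different players could nearly cancel in distribution. The following lemma limits such cancellation.

**Lemma 4.** *For every $p\in\Delta(\mathcal A)$, every $\varepsilon\ge0$ and all $v_1,\dots,v_n:\mathcal A\to[0,1]$,*
$$\sum_iv_i(pL_i)\le\varepsilon\sum_i\alpha_i+\frac{K_\varepsilon}2\,\|pL\|_1 .$$

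**Proof of Lemma 4.** The $L_i$ commute and each $e^{tL_j}$ is stochastic. Hence $\|L_ie^{tL}\|\le\|Q_ie^{tQ_i}\|$. For $T>0$,
$$pL_i=pL_ie^{TL}-\int_0^T(pL)\,L_ie^{tL}\,dt,$$
and therefore
$$\|pL_i\|_1\le\|Q_ie^{TQ_i}\|+\|pL\|_1\int_0^T\|Q_ie^{tQ_i}\|\,dt. \tag{13}$$
Letting $T\to\infty$ and using Theorem 1 gives
$$\|pL_i\|_1\le\kappa(m_i-1)\,\|pL\|_1. \tag{14}$$

Now suppose $\varepsilon>0$ and $\alpha_i>0$. We have $e^{tQ_i}=\mathbb E[\phi_i^J]$, where $J$ is Poisson with mean $\alpha_it$. Differentiating the Poisson weights gives $Q_ie^{tQ_i}=t^{-1}\mathbb E[(J-\alpha_it)\phi_i^J]$. By the Cauchy–Schwarz inequality, its norm is at most $\sqrt{\alpha_i/t}$. With $T=1/(\alpha_i\varepsilon^2)$, inequality (13) yields
$$\|pL_i\|_1\le\varepsilon\alpha_i+(2/\varepsilon)\,\|pL\|_1. \tag{15}$$
This also holds when $\alpha_i=0$.

Finally, by (1) and the identity $pL_1=pL-\sum_{i\ge2}pL_i$,
$$\sum_iv_i(pL_i)\le\frac12\sum_i\|pL_i\|_1\le\frac12\|pL\|_1+\sum_{i\ge2}\|pL_i\|_1 .$$
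For each $i\ge2$, use whichever of (14) and (15) has the smaller coefficient of $\|pL\|_1$. $\blacksquare$

The next theorem applies to an arbitrary distribution and involves no constraint.

**Theorem 2.** *Let $G$ be a finite game with utilities in $[0,1]$ and let $\varepsilon\ge0$. For every $p\in\Delta(\mathcal A)$ there is $F:\mathcal A\to[0,K_\varepsilon]$ such that $p$ is an $\varepsilon$-correlated equilibrium for the utilities $u_i-F$.*

**Proof of Theorem 2.** Consider the following zero-sum game. The minimizer chooses $F\in[0,K_\varepsilon]^{\mathcal A}$. The maximizer chooses a player $i$ and a pure deviation $\phi_i$, and receives $(u_i-F)(z_{\phi_i,p}-p)$.

A mixed strategy of the maximizer determines weights $\alpha_i$ with sum $1$ and deviations $\phi_i$. Its payoff is $\sum_iu_i(pL_i)-F(pL)$. Against it, let $F$ equal $K_\varepsilon$ where $pL$ is positive and $0$ elsewhere. Since $pL$ has total mass zero, $F(pL)=K_\varepsilon\|pL\|_1/2$. By Lemma 4, the payoff is at most $\varepsilon$. The minimax theorem now gives one $F$ that holds every pure deviation to at most $\varepsilon$. $\blacksquare$

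Because this bound is uniform in $p$, a fixed-point argument applies without any constraint qualification.

**Theorem 3.** *Let $G$ be a finite game with utilities in $[0,1]$, let $\mathcal C$ be non-empty, compact and convex, and let $\varepsilon\ge0$. There are $p\in\mathcal C$ and a toll $\tau$ for $(\mathcal C,p)$, of range at most $K_\varepsilon$, such that $p$ is an $\varepsilon$-correlated equilibrium for the utilities $u_i-\tau$. In particular, $p$ is $(K_\varepsilon,\varepsilon)$-enforced.*

**Proof of Theorem 3.** Let $\mathcal F(p)$ be the set of functions $F$ satisfying the conclusion of Theorem 2. It is non-empty and convex. The correspondence $\mathcal F$ has a closed graph, since it is defined by finitely many weak inequalities that are continuous in $(p,F)$. Kakutani's theorem therefore applies on $\mathcal C\times[0,K_\varepsilon]^{\mathcal A}$ to
$$(p,F)\mapsto\Big(\operatorname*{arg\,max}_{q\in\mathcal C}F(q)\Big)\times\mathcal F(p).$$
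At a fixed point, $\tau=F-F(p)$ is the required toll. The last claim follows from Proposition 1. $\blacksquare$

For $\varepsilon=0$, the distribution obtained is a constrained correlated equilibrium of $G$ and an ordinary correlated equilibrium of the tolled game. In that game, obedience is optimal after each recommendation separately. Thus every non-empty compact convex feasible set contains a constrained equilibrium to which the Bayesian foundation of [2] applies once the toll is charged.

For linear constraints, the toll can be expressed through common prices. One strictly feasible distribution is enough, even if no player can reach it alone.

**Corollary 1.** *In Theorem 3, suppose that $\mathcal C=\{q:c_k(q)\le0,\ k=1,\dots,r\}$ for functions $c_k:\mathcal A\to\mathbb R$. Suppose that some $q^\circ\in\Delta(\mathcal A)$ has $c_k(q^\circ)\le-\gamma<0$ for all $k$. Then there are $p\in\mathcal C$ and $\lambda\in\mathbb R_+^r$ such that $\sum_k\lambda_k\le K_\varepsilon/\gamma$, $\lambda_kc_k(p)=0$ for all $k$, and $p$ is an $\varepsilon$-correlated equilibrium for the utilities $u_i-\sum_k\lambda_kc_k$.*

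**Proof of Corollary 1.** Take $p$ and $\tau$ from Theorem 3. Since $\max_{q\in\mathcal C}\tau(q)=0$, linear programming duality gives $\lambda\ge0$ such that $\tau\le\bar c:=\sum_k\lambda_kc_k$ on $\mathcal A$. Evaluating at $p$ gives $\lambda_kc_k(p)=0$ for all $k$. Evaluating at $q^\circ$ gives $-K_\varepsilon\le-\gamma\sum_k\lambda_k$. For $z=z_{\phi_i,p}$, we have $u_i(z)-u_i(p)\le\varepsilon+\tau(z)\le\varepsilon+\bar c(z)-\bar c(p)$. $\blacksquare$

### B. A matching lower bound

The lower bound uses two players on a circle. Each wants to be ahead of the other, while the constraint asks them to stay close.

**Lemma 5.** *For every $\ell\ge2$ there are utilities $v_1,v_2:\mathbb Z_\ell^2\to[0,1]$ and a function $c:\mathbb Z_\ell^2\to[-1,1]$, with $c(0,0)=1$, that have the following property. At every distribution $p$ with $x:=c(p)>0$, some player has a pure deviation that raises her utility by at least $x/\ell$ and lowers the expectation of $c$ by at most $20x/\ell^2$.*

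**Proof of Lemma 5.** For $\ell=2$, take $c=\mathbf 1\{a_1=0\}$, $v_1=1-c$ and $v_2=0$. By always playing $1$, player 1 gains $x$ and lowers the expectation of $c$ by $x$.

For $\ell\ge3$, put $\beta=2\pi/\ell$ and $\theta=\beta(a_1-a_2)$. Define
$$v_1=\frac{1+\sin\theta}2,\qquad v_2=\frac{1-\sin\theta}2,\qquad c=\cos\theta .$$
Let $y=\mathbb E_p\sin\theta$. Exchanging the players changes the sign of $\theta$, so we may assume $y\le0$. Let player 1 add $1$ to every recommendation, which replaces $\theta$ by $\theta+\beta$. Her gain is
$$\tfrac12\big(x\sin\beta-y(1-\cos\beta)\big)\ge\tfrac12x\sin\beta\ge x/\ell .$$
The expectation of $c$ decreases by
$$x(1-\cos\beta)+y\sin\beta\le x\beta^2/2\le20x/\ell^2.\qquad\blacksquare$$

We combine copies of this game as follows. For $1\le j\le\lfloor n/2\rfloor$, pair players $2j-1$ and $2j$, and choose an integer $\ell_j\in[2,m_{2j}]$. Label the actions of both players by surjections onto $\mathbb Z_{\ell_j}$. Through these labels, Lemma 5 gives them utilities $v_{2j-1},v_{2j}$ and defines a function $c_j$ on $\mathcal A$. An unpaired player has utility $0$. We call this the *paired game*. Each deviation of Lemma 5 lifts to a pure deviation of the paired game and leaves the other functions $c_{j'}$ unchanged.

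**Theorem 4.** *For all $n\ge2$, $m_1\ge\dots\ge m_n\ge2$ and $\varepsilon\in[0,1/8]$,*
$$\frac{M_\varepsilon}{1280}\le K_\varepsilon^*(m_1,\dots,m_n)\le3\kappa M_\varepsilon .$$
*The lower bound holds for a single strictly feasible linear constraint, even if only pure deviations are allowed.*

**Proof of Theorem 4.** The upper bound follows from Theorem 3. For the lower bound, take the paired game with
$$\ell_j=\min\{m_{2j},\lfloor1/(4\varepsilon)\rfloor\}\ge\tfrac18\min\{m_{2j},1/\varepsilon\}.$$
Each $\ell_j$ is at least $2$. Since the $m_i$ are non-increasing, the even indices account for at least half of $M_\varepsilon$. Thus $\ell:=\sum_j\ell_j\ge M_\varepsilon/16$. Define
$$W=\sum_j\frac{\ell_j}\ell\,c_j,\qquad\mathcal C=\{q:W(q)\ge1/2\}.$$
A profile $a^\circ$ whose labels are all $0$ has $W(a^\circ)=1$, so the constraint is strictly feasible.

Let $p\in\mathcal C$ be $(K,\varepsilon)$-enforced. Some $j$ has $x:=c_j(p)\ge1/2$. By Lemma 5, a member of pair $j$ has a pure deviation that gains at least $x/\ell_j$ and produces a distribution $z$ with
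$$W(z)\ge\frac12-\rho,\qquad\rho=\frac{20x}{\ell_j\ell}.$$
Mixing $z$ with the point mass at $a^\circ$, with weight $2\rho/(1+2\rho)$ on the latter, gives a point of $\mathcal C$. Hence $\operatorname{dist}(z,\mathcal C)\le2\rho$. Also $\varepsilon\le1/(4\ell_j)\le x/(2\ell_j)$. Definition 2 now gives
$$\frac x{2\ell_j}\le\frac x{\ell_j}-\varepsilon\le\frac{40Kx}{\ell_j\ell}.$$
Therefore $K\ge\ell/80\ge M_\varepsilon/1280$. $\blacksquare$

By Proposition 1, personalized tolls also need range $\Omega(M_\varepsilon)$ in the worst case. Requiring a common toll thus costs only a constant factor. The order in Theorem 2 is optimal as well, since the proof of Theorem 3 converts any uniform bound there into a bound on $K^*_\varepsilon$.

Finiteness is essential when $\varepsilon=0$. Let two players choose points on the whole circle, with the utilities of Lemma 5 and the constraint $\mathbb E\cos\theta\ge1/2$. The same computation applies to every step $\beta\in(0,\pi)$ and forces $K\ge\frac14\cot(\beta/2)$. No finite rate satisfies all these inequalities.

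## VI. Near-potential games and learning

In this section, utilities are arbitrary real functions. For $\delta\ge0$, a finite game is *$\delta$-close to the potential* $W:\mathcal A\to\mathbb R$ if
$$u_i(a)=W(a)+g_i(a_{-i})+\delta v_i(a)$$
for some functions $g_i$ and some $v_i:\mathcal A\to[0,1]$. When $\delta=0$, a maximizer of $W$ is an equilibrium. We ask how much potential an exact correlated equilibrium may have to give up when $\delta>0$.

Fix a reference profile $a^\circ$ and the target $w^\circ=W(a^\circ)-\delta K_0$. After profiles $a^1,\dots,a^t$ have been played, define the regrets and the shortfall by
$$\rho_i^t(b,b')=\sum_{k\le t}\mathbf 1\{a_i^k=b\}\,[u_i(b',a_{-i}^k)-u_i(a^k)],\qquad\sigma^t=\sum_{k\le t}[w^\circ-W(a^k)].$$
Round $t+1$ is played as follows.

1. A coordinator announces an exponential random variable $\zeta$ of rate $s=\max\{\sigma^t,0\}$. If $s=0$, then $\zeta=\infty$.
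2. Player $i$ forms the generator $Q_i$ with off-diagonal entries $\max\{\rho_i^t(b,b'),0\}$.
3. Independently given $\zeta$, each player $i$ draws her action from row $a_i^\circ$ of $e^{\zeta Q_i}$. For $\zeta=\infty$, this matrix is understood as a limit.

Each player uses only her own regrets, her reference action and the public signal. The coordinator uses only $w^\circ$ and the realized values of $W$.

Let $\bar p_t$ be the empirical distribution of $a^1,\dots,a^t$. Let $\operatorname{err}(p)\ge0$ be the largest violation by $p$ of the inequalities (2) and of $W(p)\ge w^\circ$. Let $U$ bound the ranges of the $u_i$ and the values $|w^\circ-W(a)|$.

**Theorem 5.** *Let $G$ be a finite game that is $\delta$-close to the potential $W$, and let $a^\circ\in\mathcal A$. The procedure above satisfies, for every $t\ge1$,*
$$\mathbb E\operatorname{err}(\bar p_t)\le U\sqrt{\frac{1+\sum_im_i}t}.$$
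*In particular, $G$ has an exact correlated equilibrium $p$ with $W(p)\ge\max W-3\kappa\delta M_0$.*

*Conversely, for all $m_1\ge\dots\ge m_n\ge2$ and $\delta>0$, there is a game $\delta$-close to a potential $W$ in which every correlated equilibrium satisfies $W(p)\le\max W-\delta M_0/80$.*

**Proof of Theorem 5.** Let $Z^t$ be the vector of all regrets and the shortfall, and let $Y=Z^{t+1}-Z^t$. Let $\mu$ be the point mass at $a^\circ$, and define $L_i$ and $L$ from the $Q_i$ as in Section V. Given the past, $a^{t+1}$ has law $p=\mu\,\mathbb E[e^{\zeta L}]$. We have
$$pL=s(p-\mu).$$
This follows from (3) if $s>0$, and from stationarity if $s=0$. In particular, $\|pL\|_1\le2s$.

Since $L_ig_i=0$, Lemma 4 with $\varepsilon=0$ gives
$$\sum_iu_i(pL_i)=W(pL)+\delta\sum_iv_i(pL_i)\le s\,[W(p)-W(a^\circ)+\delta K_0]=s\,[W(p)-w^\circ].$$
Writing $Z^t_+$ for the positive part of $Z^t$, we obtain
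$$\mathbb E[\langle Z_+^t,Y\rangle\mid a^1,\dots,a^t]=\sum_iu_i(pL_i)+s\,[w^\circ-W(p)]\le0 .$$
Moreover, $\|Z_+^{t+1}\|_2^2\le\|Z_+^t+Y\|_2^2$ and $\|Y\|_2^2\le U^2(1+\sum_im_i)$. By induction,
$$\mathbb E\|Z_+^t\|_2^2\le tU^2\Big(1+\sum_im_i\Big).$$
As $\operatorname{err}(\bar p_t)=\|Z_+^t\|_\infty/t$, the stated rate follows.

The continuous function $\operatorname{err}$ thus has infimum $0$ on the compact set $\Delta(\mathcal A)$, so it vanishes somewhere. Choosing $a^\circ$ to maximize $W$ gives the exact equilibrium.

For the converse, take the paired game with $\ell_j=m_{2j}$, and set
$$W=\frac\delta{40}\sum_j\ell_jc_j,\qquad u_i=W+\delta v_i .$$
If $x=c_j(p)>0$ for some $j$, the deviation of Lemma 5 gains at least $\delta(x/\ell_j-x/(2\ell_j))>0$. Hence every correlated equilibrium has $W(p)\le0$, whereas $\max W=\delta\sum_j\ell_j/40\ge\delta M_0/80$. $\blacksquare$

**Example.** Theorem 5 applies to the welfare floors of [1]. Let $G$ be any finite game with utilities in $[0,1]$, let $W$ be a welfare function, and pay every player the bonus $\lambda W$ with $\lambda>0$. The new game is $1$-close to the potential $\lambda W$. The procedure approaches the set of its correlated equilibria that satisfy $W(p)\ge W(a^\circ)-K_0/\lambda$. At such a $p$, a deviation that does not lower welfare is unprofitable in $G$. Hence $p$ is a constrained correlated equilibrium distribution of $G$ for the floor $\{q:W(q)\ge W(p)\}$. The floor obtained is bounded below, but it is not prescribed exactly.

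## VII. Conclusion

In finite games with utilities in $[0,1]$, every non-empty compact convex feasible set can be enforced by a bounded toll common to all players. The worst-case size of this toll has the order of the total number of actions, leaving out one player with the most actions. Neither personalized tolls nor Lipschitz fines improve on this order. The same quantity governs the loss of potential in exact correlated equilibria of near-potential games. Both upper bounds come from the linear bound on the length of a Markov semigroup.

Two questions remain. The best constant in Theorem 1 is unknown, and it is natural to ask whether the directed cycle is asymptotically extremal. For compact action spaces, exact enforcement by a finite fine can fail, and it would be useful to identify the feasible sets for which it remains possible.

## Appendix

**Lemma 6.** *The function $\psi(\xi)=e^{1-|\xi+1|}$ satisfies $|\psi'|=\psi$ except at $-1$, $\int_{\mathbb R}\psi=2e\le6$, and $|\psi(\xi)-1+\xi|\le\xi^2$ for all $\xi\in\mathbb R$.*

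**Proof of Lemma 6.** The first two claims are immediate. For $\xi\ge-1$, we have $\psi(\xi)=e^{-\xi}$. The difference $e^{-\xi}-1+\xi$ is non-negative. It is at most $\xi^2/2$ for $\xi\ge0$, and at most $(e-2)\xi^2$ on $[-1,0]$.

For $\xi=-y$ with $y\ge1$, the difference is $e^{2-y}-1-y$, which is at most $e-2\le y^2$. If $y\le2$, it is at least $-y\ge-y^2$. If $y\ge2$, it is at least $-1-y\ge-y^2$. $\blacksquare$
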